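\documentclass[a4paper]{article}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,mathtools}
\usepackage{hyperref}

\newcommand{\R}{\mathbb{R}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\Sc}{\mathcal{S}}
\newcommand{\ddt}{\tfrac{{\rm d}}{{\rm d}t}}
\DeclareMathOperator{\supp}{supp}
\DeclareMathOperator{\dist}{dist}

\theoremstyle{plain}
\newtheorem{thm}{Theorem}[section]
\newtheorem{prop}[thm]{Proposition}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{corollary}[thm]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[thm]{Definition}
\newtheorem{rem}[thm]{Remark}

\title{On dissipative Hamiltonian representations of stable nonlinear systems}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Stable linear systems are dissipative Hamiltonian (dH). We show that this fails for nonlinear systems, even if the Hamiltonian only has to be $C^1$ and the structure matrices only bounded, and we identify the obstruction. A locally Lipschitz, globally asymptotically stable system is the restriction of a Lipschitz dH system to an invariant submanifold through an energy minimum if and only if initial values and $L^1$ disturbances of total size $\delta$ cause only velocities of size $o(\sqrt\delta)$. One additional state then suffices, and it cannot always be omitted. The condition is violated by polynomial systems in every dimension $n\geq2$. We also give a locally controllable polynomial plant which is globally stabilized by a linear feedback, but which no continuous static or dynamic feedback turns into a stable dH system. In contrast, every smooth, globally asymptotically stable system is equivalent to a smooth dH differential-algebraic equation with constant structure matrices, provided that the linearized pencil may be singular.
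\end{abstract}

\section{Introduction}

We ask which stable nonlinear systems
\begin{align}\label{ode}
\dot x(t)=f(x(t)),\qquad f(0)=0,
\end{align}
can be written in the \emph{dissipative Hamiltonian} (dH) form
\begin{align}\label{dh}
\dot x=(J(x)-R(x))\nabla H(x),\qquad J=-J^T,\quad R=R^T\geq0,\quad H\geq 0,
\end{align}
that is, as port-Hamiltonian (pH) systems without inputs and outputs.

For linear systems, stability is sufficient. Gernandt and Haller \cite{GH21} proved this for differential-algebraic equations (DAEs) on their system space by solving a Lyapunov inequality. They also treated a class of stabilizable systems and the geometric formulation by Dirac and Lagrange structures. Exponentially stable semigroups on Hilbert spaces have dH representations as well \cite{MR26}.

For nonlinear systems, the usual argument takes a Lyapunov function as $H$ and solves \eqref{dh} for $J$ and $R$, see \cite{MQR99,OSME02,WLC03}. It underlies the universal stabilizing property of interconnection and damping assignment passivity-based control (IDA-PBC) in \cite{OSME02}, according to which every asymptotically stable closed loop has the form \eqref{dh}. However, the argument divides by $\|\nabla H\|^2$, and the resulting matrices can be singular at the equilibrium, see the discussion in \cite{KBRS24}. The same difficulty arises for gradient systems \cite{BCF12}. The remedies in \cite{BM22,KBRS24,MQR99} concern a prescribed function $H$ with nondegenerate critical points. They leave open whether a better choice of $H$ always removes the singularity.

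Our first aim is to show that it does not, and to find the condition which is missing. It is a bound on transients: the solutions of $\dot x=f(x)+w$ have to satisfy
\begin{align}\label{bound_i}
\sup_{t\geq0}\|f(x(t))\|^2=o\big(\|x(0)\|+\|w\|_{L^1}\big).
\end{align}
For locally Lipschitz, globally asymptotically stable systems we prove that \eqref{bound_i} is equivalent to a Lyapunov inequality with the side condition $V\geq\|f\|^2$. It is also equivalent to \eqref{ode} being the restriction of a Lipschitz dH system to an invariant submanifold through a minimum of $H$. Here and below, $H$ is $C^1$ and $J,R$ are bounded near the equilibrium. Already a cascade of two oscillators with cubic damping violates \eqref{bound_i}.

Our second aim is to see whether feedback or algebraic constraints remove the obstruction. Feedback does not. We give stabilizable plants for which no continuous static or dynamic feedback yields a stable dH closed loop, so IDA-PBC with bounded $J$ and $R$ is not universal. Constraints do remove it. Every smooth, globally asymptotically stable system is equivalent to a smooth dH DAE with constant $J$ and $R$. The linearized pencil of this DAE is singular, and in general it has to be.

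Section~\ref{sec:pre} fixes the terminology, and Section~\ref{sec:main} contains the characterization. In Section~\ref{sec:ex} we construct stable systems which are not dH and discuss decidability. Stabilizable systems are the subject of Section~\ref{sec:stabi}, and the DAE representation is derived in Section~\ref{sec:geo}.

\section{Preliminaries}\label{sec:pre}

We use Euclidean norms, and smooth means $C^\infty$. Let $\Sc_n$ be the set of all locally Lipschitz $f\colon\R^n\to\R^n$ for which the origin is a globally asymptotically stable equilibrium of \eqref{ode}. By the converse Lyapunov theorem \cite[Thm.~3.2]{Wil69}, every $f\in\Sc_n$ admits a smooth, proper, positive definite function $W$ with
\begin{align}\label{W}
\nabla W(x)^Tf(x)<0\quad\text{for all }x\neq0.
\end{align}

\begin{definition}\label{def:dh}
A continuous vector field $F$ defined near $0\in\R^N$ is \emph{dH} if $F=(J-R)\nabla H$ near $0$, where $J=-J^T$ and $R=R^T\geq0$ are bounded matrix functions and $H\geq0$ is a $C^1$ function with $H(0)=0$. It is a \emph{dH extension} of $f$ if, in addition, $F$ is Lipschitz and there is a $C^1$ map $\iota$, defined near $0\in\R^n$, with
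\[
\iota(0)=0,\qquad \ker D\iota(0)=\{0\},\qquad D\iota(x)f(x)=F(\iota(x)).
\]
\end{definition}

The image of $\iota$ is an invariant submanifold which carries the dynamics of $f$, much like the system space of a DAE. If $f\in\Sc_n$ is dH, then it is a dH extension of itself. In this case the sign condition on $H$ is only a normalization, because $H$ is nonincreasing along solutions and these tend to $0$.

The following formulas are standard, cf.\ \cite{MQR99,OSME02,WLC03}.

\begin{lem}\label{lem:JR}
Let $F$ be continuous, let $H$ be $C^1$, and put $e\coloneqq\nabla H$. If $e^TF\leq0$ and $\|F\|\leq M\|e\|$, then $F=(J-R)e$ with bounded $J=-J^T$ and $R=R^T\geq0$, and $R>0$ wherever $e^TF<0$. These matrices are continuous if $e$ vanishes only at $0$ and $\|F\|=o(\|e\|)$ at $0$.
\end{lem}
\begin{proof}
Set $J=R=0$ where $e=0$, and elsewhere
\begin{align}\label{JR}
J\coloneqq\frac{Fe^T-eF^T}{\|e\|^2},\qquad R\coloneqq-\frac{e^TF}{\|e\|^2}\,I.
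\end{align}
Then $(J-R)e=F$, and both matrices have norm at most $2\|F\|/\|e\|$.
\end{proof}

Our obstructions rest on the fact that a nonnegative function cannot be both small and steep on a whole ball. The proof is the usual argument behind Ekeland's variational principle \cite{Eke74}.

\begin{lem}\label{lem:slope}
Let $H$ be a $C^1$ function.
\begin{itemize}
\item[\rm (a)] If $\|\nabla H\|\geq a>0$ on the closed ball $B$ with center $z$ and radius $r>0$, then $\min_BH\leq H(z)-ar$.
\item[\rm (b)] Suppose that $H\geq0$ and $\|\varphi\|\leq M\|\nabla H\|$ near $0$, where the map $\varphi$ has Lipschitz constant $L$ and $\varphi(0)=0$. Then $\|\varphi\|^2\leq4LMH$ near $0$.
\end{itemize}
\end{lem}
\begin{proof}
Let $0<a'<a$ and let $z'$ minimize $H+a'\|\cdot-z\|$ over $B$. Then $H(\zeta)-H(z')\geq-a'\|\zeta-z'\|$ for all $\zeta\in B$. At an interior point this would give $\|\nabla H(z')\|\leq a'$. Hence $\|z'-z\|=r$ and $H(z')+a'r\leq H(z)$. Letting $a'\to a$ proves (a).

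For (b), let $z$ be small with $\varphi(z)\neq0$ and put $r\coloneqq\|\varphi(z)\|/(2L)\leq\|z\|/2$. Then (a) applies with $a=\|\varphi(z)\|/(2M)$ and yields $H(z)\geq ar$.
\end{proof}

\section{Stable systems and dH extensions}\label{sec:main}

An absolutely continuous path $x\colon[0,T]\to\R^n$, $T\geq0$, solves $\dot x=f(x)+w$ for a unique $w\in L^1$. We define its \emph{cost} by
\[
c(x)\coloneqq\|x(0)\|+\int_0^T\|\dot x(t)-f(x(t))\|\,{\rm d}t.
\]
The precise meaning of \eqref{bound_i} is that for every $\varepsilon>0$ there is $\delta>0$ such that all paths, of any duration $T$, satisfy
\begin{align}\label{bound}
c(x)\leq\delta\quad\Longrightarrow\quad\|f(x(T))\|^2\leq\varepsilon\,c(x).
\end{align}
We call this the \emph{transient bound}. The first step is a converse Lyapunov theorem for it. The least-cost function in the proof goes back to Vrko\v{c}'s work on integral stability \cite{Vrk59}, and the smoothing technique is that of \cite{Wil69}. In addition, we have to keep a lower bound while making the function $C^1$ at the origin.

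\begin{lem}\label{lem:conv}
Let $f\in\Sc_n$ satisfy the transient bound. Then there is a proper, positive definite $V\in C^1(\R^n)$ with
\[
\nabla V^Tf<0\ \text{ on }\R^n\setminus\{0\},\qquad 64\|f\|^2\leq V\ \text{ on }\R^n,\qquad\|f\|^2=o(V)\ \text{ at }0.
\]
\end{lem}
\begin{proof}
Let $\Gamma(\xi)$ be the infimum of the costs of all paths ending in $\xi$. Taking $T=0$ shows $0\leq\Gamma(\xi)\leq\|\xi\|$. A path can be continued by a solution of \eqref{ode} at no cost. It can also be continued by a quickly traversed segment, at a cost arbitrarily close to the length of that segment. Hence $\Gamma$ is nonincreasing along solutions and has Lipschitz constant one.

By \eqref{bound}, $\Gamma(\xi)<\delta$ implies $\|f(\xi)\|^2\leq\varepsilon\Gamma(\xi)$. Thus $\Gamma$ vanishes only at $0$, and the nondecreasing function
\[
\mu(s)\coloneqq\min\Big\{1,\ \sup\big\{\|f(\xi)\|\,\Gamma(\xi)^{-1/2}\ \big|\ 0<\Gamma(\xi)\leq s\big\}\Big\}
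\]
tends to zero as $s\to0$. Put
\[
U(x)\coloneqq\int_0^{\Gamma(x)}\mu(2s)\,{\rm d}s\geq\tfrac12\Gamma(x)\mu(\Gamma(x)).
\]
Near $0$ we have $\|f\|^2\leq\mu(\Gamma)^2\Gamma\leq2\mu(\Gamma)U$, so that $\|f\|^2=o(U)$. The function $U$ has Lipschitz constant one on $\R^n$ and $\mu(2r)$ on the ball of radius $r$ around $0$. It is nonincreasing along solutions, whence $\nabla U^Tf\leq0$ almost everywhere.

Next we smooth $U$. With $W$ from \eqref{W}, let
\[
q(x)\coloneqq\tfrac13\min\{W(x),\,-\nabla W(x)^Tf(x),\,\|x\|\}.
\]
Let $(\chi_j)_{j\geq1}$ be a smooth, locally finite partition of unity on $\R^n\setminus\{0\}$ with compact supports. Let $U_j$ be the convolution of $U$ with a nonnegative mollifier of radius $\varepsilon_j\leq\dist(0,\supp\chi_j)$. Then
\[
|U_j-U|\leq\varepsilon_j,\qquad\nabla U_j(x)^Tf(x)\leq\sup_{\|\xi-x\|\leq\varepsilon_j}\|f(x)-f(\xi)\|.
\]
We can therefore choose $\varepsilon_j$ so small that, on $\supp\chi_j$,
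\[
\nabla U_j^Tf\leq q,\qquad|U_j-U|\,(1+\|\nabla\chi_j\|)(1+\|f\|)\leq2^{-j}q.
\]
Define $V\coloneqq W+\sum_j\chi_jU_j$ and $V(0)\coloneqq0$. Since $\sum_j\nabla\chi_j=0$,
\[
\nabla V=\nabla W+\sum_j\chi_j\nabla U_j+\sum_j(U_j-U)\nabla\chi_j .
\]
For $x\neq0$ this gives
\[
|V-W-U|\leq q,\qquad\nabla V^Tf\leq\nabla W^Tf+2q<0,\qquad\|\nabla V\|\leq\|\nabla W\|+\mu(4\|x\|)+q.
\]
Hence $V$ and $\nabla V$ tend to zero at the origin, and $V\in C^1(\R^n)$. From $V\geq U+\frac23W$ we see that $V$ is proper and positive definite with $\|f\|^2=o(V)$. In particular, $64\|f\|^2\leq V$ near $0$. To obtain this inequality everywhere, add $\beta(W)$ to $V$, where $\beta$ is smooth, nondecreasing, zero near $0$ and of sufficiently fast growth.
\end{proof}

We come to the main result.

\begin{thm}\label{thm:main}
For $f\in\Sc_n$ the following conditions are equivalent.
\begin{itemize}
\item[\rm (a)] $f$ satisfies the transient bound \eqref{bound}.
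\item[\rm (b)] Near $0$ there is a $C^1$ function $V$ with
\[
\nabla V^Tf\leq0,\qquad V\geq\|f\|^2,\qquad V(0)=0.
\]
\item[\rm (c)] $f$ has a dH extension.
\item[\rm (d)] There is $F\in\Sc_{n+1}$ with $F(x,0)=(f(x),0)$ for all $x\in\R^n$ and $F=(J-R)\nabla H$ on $\R^{n+1}$. Here $H$ is $C^1$, proper and positive definite, $J=-J^T$ and $R=R^T$ are continuous, and $R>0$ outside the origin.
\end{itemize}
\end{thm}
\begin{proof}
Condition (d) implies (c) with $\iota(x)=(x,0)$. Assume (c). Lemma~\ref{lem:slope}~(b) with $\varphi=F$ gives $\|F\|^2\leq CH$ near $0$. Since $D\iota(0)$ is injective, $\|f\|\leq C'\|F\circ\iota\|$ near $0$. Hence a multiple of $H\circ\iota$ satisfies (b).

Assume (b) and let $\varepsilon>0$. As $V$ has a minimum at $0$, there is a closed ball $B$ around $0$ on which $\|\nabla V\|\leq\varepsilon$. As long as a path has not left $B$, it satisfies $W(x(t))\leq c(x)\max_B\|\nabla W\|$ by \eqref{W}. Thus paths of sufficiently small cost never reach the boundary of $B$. For these paths the same estimate for $V$ gives $\|f(x(T))\|^2\leq V(x(T))\leq\varepsilon c(x)$. This is (a).

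Finally, assume (a) and take $V$ from Lemma~\ref{lem:conv}. For $z=(x,y)\in\R^n\times\R$ define
\begin{align}\label{H}
\sigma\coloneqq\sqrt{V(x)+y^2},\qquad H(z)\coloneqq\sigma^2+\tfrac12y\sigma.
\end{align}
Then $\frac12\sigma^2\leq H\leq\frac32\sigma^2$, so $H$ is proper and positive definite. For $z\neq0$ and $\nu\coloneqq y/\sigma\in[-1,1]$ we compute
\begin{align}\label{gradH}
\nabla_xH=\big(1+\tfrac\nu4\big)\nabla V,\qquad\partial_yH=\sigma\big(\tfrac12+2\nu+\tfrac12\nu^2\big).
\end{align}
Both expressions tend to zero as $z\to0$, so $H$ is $C^1$. The first is nonzero if $x\neq0$. If $x=0$, then $\nu=\pm1$ and the second is nonzero. Thus $0$ is the only critical point of $H$.

The function $H$ is steep in a thin region around $y=0$, and we switch $f$ off outside this region. For $a\geq0$ and $v\in\R^n$, let $T_a(v)$ be $v$ minus its projection onto the closed ball of radius $a$ around $0$. It is a multiple of $v$ with a factor in $[0,1]$, vanishes for $\|v\|\leq a$, and has Lipschitz constant one in both $a$ and $v$. The vector field
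\[
F_0(x,y)\coloneqq\big(T_{|y|}(f(x)),\,0\big)
\]
is therefore locally Lipschitz, with $F_0(x,0)=(f(x),0)$ and $\nabla H^TF_0\leq0$. Wherever $F_0\neq0$ we have $|y|<\|f(x)\|\leq\frac18\sqrt{V(x)}$. Then $|\nu|\leq\frac18$, and \eqref{gradH} yields
\begin{align}\label{ratio}
\partial_yH\geq\frac\sigma4,\qquad\frac{\|F_0(z)\|}{\|\nabla H(z)\|}\leq\frac{4\|f(x)\|}{\sqrt{V(x)}}.
\end{align}
Consequently, $\|F_0\|=o(\|\nabla H\|)$ at $0$.

It remains to add dissipation for $y\neq0$. Cover the set $\{y\neq0\}$ by open balls $B_j$, $j\geq1$, whose closures lie in this set and on which $\nabla H^Tg_j<0$ for some constant vectors $g_j$. Let $\eta_j$ be smooth, positive on $B_j$ and zero elsewhere. Scale it so that $\eta_jg_j$ has $C^1$ norm at most $2^{-j}$ and $\|\eta_j(z)g_j\|\leq2^{-j}\|z\|\|\nabla H(z)\|$. Then
\[
F\coloneqq F_0+\sum_j\eta_jg_j
\]
is locally Lipschitz and agrees with $F_0$ for $y=0$. It satisfies $\nabla H^TF<0$ for $z\neq0$, so $F\in\Sc_{n+1}$. Since $\|F\|=o(\|\nabla H\|)$ at $0$, the matrices \eqref{JR} are continuous. This proves (d).
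\end{proof}

\begin{rem}
The proof also settles the case of a prescribed energy. Let $f$ be locally Lipschitz with $f(0)=0$, and let $\dot x=f(x)+g(x)u$ be passive with a positive definite $C^1$ storage function $V$ and output $g^T\nabla V$. Then $f$ has a dH extension with $H\circ\iota=V$ if and only if $\|f\|^2\leq CV$ near $0$ for some $C>0$. Necessity follows as above. For sufficiency, use \eqref{H} and $F_0$ with the threshold $8\sqrt C|y|$ in place of $|y|$. Then \eqref{ratio} still holds, and Lemma~\ref{lem:JR} applies. With the input term $(g(x)u,0)$ we obtain a pH system whose restriction to $y=0$ is the given system, including its output.
\end{rem}

\begin{rem}
The criterion can be evaluated explicitly for homogeneous feedback of an integrator chain. Let $n\geq2$ and $f(x)=(x_2,\ldots,x_n,u(x))$ with $f\in\Sc_n$. Suppose that $f$ is homogeneous of degree $m\geq0$ for the weights $r_j=1+(j-1)m$. Then $f$ has a dH extension if and only if $2r_2>r_n$, that is,
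\[
(n-3)m<1.
\]
Indeed, by scaling, the solution starting in $(0,\ldots,0,\rho^{r_n})$ has $\sup|x_2|=c\rho^{r_2}$ with some $c>0$. So (a) requires $2r_2>r_n$. Conversely, by \cite{Ros92} there is a homogeneous $C^1$ Lyapunov function of any degree larger than the largest weight. A multiple of one with degree $2r_2$ satisfies (b).
\end{rem}

For conservative dynamics, the related question of embedding a flow into a potential well was studied in \cite{Tao17}.

\section{Stable systems which are not dH}\label{sec:ex}

A linear system is stable only if its imaginary eigenvalues are semi-simple. Nonlinear damping can restore stability when this fails, but under the following assumptions it cannot restore the dH structure.

\begin{corollary}\label{cor:lin}
Let $f\in\Sc_n$ satisfy $f(x)=Ax+O(\|x\|^3)$ with $A$ invertible. If $f$ has a dH extension, then the imaginary eigenvalues of $A$ are semi-simple.
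\end{corollary}
\begin{proof}
Suppose that $a^*A=\lambda a^*$ and $b^*A=\lambda b^*+a^*$ with $\lambda\in i\R$ and $a\neq0$. Choose $v\in\R^n$ with $a^*v\neq0$ and let $x$ be the solution with $x(0)=\delta v$. Since $\|f(x)\|\geq c\|x\|$ near $0$, stability and \eqref{bound} give $\sup_t\|x(t)\|=o(\delta^{1/2})$. Hence $\alpha\coloneqq e^{-\lambda t}a^*x$ and $\beta\coloneqq e^{-\lambda t}b^*x$ satisfy
\[
\dot\alpha=o(\delta^{3/2}),\qquad\dot\beta=\alpha+o(\delta^{3/2})
\]
uniformly in $t$. On $[0,\delta^{-1/2}]$ we obtain $\alpha=\delta a^*v+o(\delta)$, and therefore $\beta(\delta^{-1/2})=\delta^{1/2}a^*v+o(\delta^{1/2})$. This contradicts the bound on $x$.
\end{proof}

As an example, consider on $\C^2\cong\R^4$ the cascade of two damped oscillators
\begin{align}\label{cascade}
\dot z_1=iz_1-|z_1|^2z_1+z_2,\qquad\dot z_2=iz_2-|z_2|^2z_2.
\end{align}
Each oscillator alone is dH with a quadratic Hamiltonian. The cascade is globally asymptotically stable because $\ddt|z_2|=-|z_2|^3$ and $\ddt|z_1|\leq|z_2|-|z_1|^3$. By Corollary~\ref{cor:lin}, it has no dH extension.

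Every $f\in\Sc_1$ is dH, with $R=1$ and $H(x)=-\int_0^xf$. No other dimension has this property.

\begin{prop}
For each $n\geq2$ there is a polynomial $f\in\Sc_n$ of degree five which has no dH extension.
\end{prop}
\begin{proof}
It suffices to treat $n=2$, since we can append equations $\dot x_j=-x_j$. Put
\[
P\coloneqq x_1^2+x_2^4,\quad S\coloneqq x_1^2+x_2^2,\quad V\coloneqq P^9/S^8,\quad h\coloneqq\tfrac12(9S\nabla P-8P\nabla S),
\]
and $f\coloneqq(-h_2,h_1)-Px$. With $V(0)=0$, the function $V$ is continuous, proper and positive definite. Moreover, $\nabla\log V=2h/(PS)$ and
\[
x^Th=9S(x_1^2+2x_2^4)-8PS\geq PS.
\]
For the polar angle $\theta$ of a nonzero solution we get
\[
\dot\theta=x^Th/S\geq P>0,\qquad\ddt\log V=-2\dot\theta.
\]
Thus $f\in\Sc_2$ and $\theta\to\infty$. The solution starting in $(\delta,0)$ reaches $\theta=\pi/2$ in a point with $x_2^{20}=V=e^{-\pi}\delta^2$. There $\|f\|^2\geq S\dot\theta^2\geq x_2^{10}=e^{-\pi/2}\delta$, which violates \eqref{bound}.
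\end{proof}

The additional state in Theorem~\ref{thm:main}~(d) is sometimes unnecessary. For instance, suppose that $\|f(x)\|\geq c\|x\|$ near $0$ and that $V$ in (b) is convex. Then $\|\nabla V(x)\|\geq V(x)/\|x\|\geq c\|f(x)\|$, and $f$ is dH by Lemma~\ref{lem:JR}. In general, however, the state is needed, even if we give up all regularity of $H$ at the equilibrium. The mechanism is a valley of infinite length, as in known counterexamples to the Kurdyka--{\L}ojasiewicz inequality \cite{BDLM10}.

\begin{prop}\label{prop:rooms}
There is a smooth $f\in\Sc_3$ which has a dH extension and the following property. If $f=(J-R)\nabla H$ on a punctured neighborhood of $0$, where $H$ is $C^1$ and $J=-J^T$, $R=R^T\geq0$ are bounded, then $H$ is unbounded near $0$. In particular, $f$ is not dH.
\end{prop}
\begin{proof}
For $k\geq1$ let $D_k\subset\R^2$ be the open disc with center $(0,4^{-k})$ and radius $4^{-k}/2$. These discs have disjoint closures. The number of disjoint discs of radius $a$ that fit into $D_k$ grows like $a^{-2}$. Hence $D_k$ contains disjoint closed discs $B_0,\ldots,B_K$ of a common radius $a$ with $Ka\geq k4^k$.

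Choose also disjoint closed discs $C_0,\ldots,C_K\subset D_k$ with centers on the vertical axis at decreasing heights and with radii $2^j\rho$, where $\rho$ is small. Without leaving $D_k$, the flow of $\dot\zeta=-\zeta$ carries $C_j$ into $\frac12C_{j+1}$, by which we mean the concentric disc of half the radius. By the disc theorem \cite[Ch.~8, \S3]{Hir76}, applied to one disc after the other, there is a diffeomorphism with compact support in $D_k$ which maps each $C_j$ onto $B_j$ by a translation and a dilation.

Doing this for all $k$ gives a diffeomorphism $\Psi$ of $\R^2\setminus\{0\}$ which changes norms by a factor of at most three. Let $g$ be the image of the field $-\zeta$ under $\Psi$. Its flow carries $B_j$ into $\frac12B_{j+1}$ within $D_k$.

Write $x=(v,z)\in\R\times\C$ and $\pi(x)\coloneqq(v,|z|)$. Since $g(\zeta)=-\zeta$ outside the discs $D_k$, the field $g$ lifts through $\pi$ to a smooth field $\hat g$ on $\R^3\setminus\{0\}$ which is tangent to the half-planes $\arg z={\rm const}$. Define
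\[
f(x)\coloneqq\lambda(\|x\|)\hat g(x)+(0,iz),\qquad f(0)\coloneqq0,
\]
where $\lambda$ is smooth and positive on $(0,\infty)$ and decays, with all derivatives, so fast at $0$ that $f$ is smooth. The solutions project to reparametrized orbits of $g$, so $f\in\Sc_3$. Moreover, $\|f(x)\|\geq|z|$.

Let $\omega$ be smooth, positive and nondecreasing on $(0,\infty)$, constant on $[\frac12,\frac32]$, and such that $\omega(4r)=16\omega(r)$. Then $\omega(\|x\|)$ extends to a $C^1$ function comparable to $\|x\|^2$. It is constant on each $\pi^{-1}(D_k)$, and hence nonincreasing along solutions. A multiple of it satisfies Theorem~\ref{thm:main}~(b).

Now let $J,R,H$ be as in the statement with $\|J-R\|\leq M$, and let $k$ be large. On $\pi^{-1}(D_k)$ we have $\|\nabla H\|\geq4^{-k}/(2M)$. Let $h_j$ be the minimum of $H$ on $\pi^{-1}(B_j)$. For $j<K$, the solution starting in a minimizer reaches a point of $\pi^{-1}(\frac12B_{j+1})$, where $H\leq h_j$. The ball of radius $a/2$ around this point lies in $\pi^{-1}(B_{j+1})$. Lemma~\ref{lem:slope}~(a) gives $h_{j+1}\leq h_j-a4^{-k}/(4M)$. Hence $h_0-h_K\geq k/(4M)$, and $H$ is unbounded.
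\end{proof}

For linear systems, the dH property can be tested by a matrix inequality. The next reduction shows how different the polynomial case is.

\begin{prop}\label{prop:red}
Let $g$ be a homogeneous polynomial vector field on $\R^n$ of odd degree $d$. Let $f$ be the polynomial vector field on $\R\times\R^n\times\C$ given by
\begin{align*}
\dot v&=-v^{d+6},\\
\dot x&=v^2g(x)+(v^4-\|x\|^{20})\|x\|^{d-1}x,\\
\dot z&=(i+\|x\|^2-|z|^2)z.
\end{align*}
Then $f\in\Sc_{n+3}$. If $g\in\Sc_n$, then $f$ is dH with continuous $J$ and $R$. If $g\notin\Sc_n$, then $f$ has no dH extension.
\end{prop}
\begin{proof}
Put $r\coloneqq\|x\|$. The first claim holds because $|v|$ decreases to zero, $\dot r\leq(Cv^2+v^4-r^{20})r^d$ and $\ddt|z|=(r^2-|z|^2)|z|$.

Let $g\in\Sc_n$. By \cite{Ros92} there is a $C^1$ function $V_0(x)\geq r^2$, homogeneous of degree two, with $\nabla V_0^Tg\leq-cr^{d+1}$ for some $c>0$. By Euler's identity, $V_0$ is nonincreasing along $f$ if $|v|$ is small. Put $\phi(a,b)\coloneqq(a-b)^2/a$ for $a>b\geq0$ and $\phi(a,b)\coloneqq0$ for $0\leq a\leq b$. Away from $(0,0)$ this function is $C^1$, with $0\leq\phi_a\leq1$ and $-2\leq\phi_b\leq0$. Therefore
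\[
V\coloneqq v^2+2V_0+\phi(|z|^2,V_0)
\]
is $C^1$, positive definite, homogeneous of degree two and nondecreasing in $V_0$ and $|z|$. It depends on $|z|$ only where $|z|^2>V_0\geq r^2$, and there $|z|$ decreases. Hence $V$ is nonincreasing along $f$ near $0$. The function $H\coloneqq V^{3/4}$ is $C^1$, and Euler's identity gives $\|\nabla H\|\geq c'\|(v,x,z)\|^{1/2}$. So Lemma~\ref{lem:JR} applies.

Let $g\notin\Sc_n$. On the unit sphere put $\lambda(\omega)\coloneqq\omega^Tg(\omega)$ and consider $\omega'=g(\omega)-\lambda(\omega)\omega$. Up to a change of time, this equation describes the direction of a solution of $\dot\xi=g(\xi)$, and $\lambda$ is the growth rate of its norm. There is an initial value $\omega_0$ with
\begin{align}\label{nondecay}
\int_0^\tau\lambda(\omega(s))\,{\rm d}s\geq0\quad\text{for all }\tau\geq0.
\end{align}
Otherwise, by compactness, the integral would drop below a fixed negative number within a fixed time for every initial value. By iteration, the integrals would then be uniformly bounded from above and tend to $-\infty$, which means $g\in\Sc_n$.

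Suppose that $f$ satisfies \eqref{bound}, and start in $(v,x,z)=(\delta,\delta\omega_0,\delta)$ with $\delta$ small. Since $\|f\|\geq|z|$, we have $|z|^2\leq\delta$ for all times. In the time $\tau$ given by $\dot\tau=v^2r^{d-1}$, the direction $x/r$ equals $\omega(\tau)$ and
\[
\tfrac{\rm d}{{\rm d}\tau}\log r=\lambda(\omega)+v^2-r^{20}/v^2.
\]
For $t\leq\delta^{-d-4}$ we have $\delta/2\leq v\leq\delta$. As long as also $r\leq\delta^{1/4}$, we have $v^2-r^{20}/v^2\geq\delta^2/8$. Then \eqref{nondecay} gives $r\geq\delta e^{\delta^2\tau/8}\geq\delta$, and hence $\tau\geq\delta^{d+1}t/4$. It follows that $r$ reaches $\delta^{1/4}$ at a first time $T\leq\delta^{-d-4}$.

On $[0,T]$ we have $|z|\geq\delta$, because $r\geq\delta$, and $|\dot r|\leq C\delta^2r$. The latter shows that $T\geq1/\delta$ and that $r\geq\delta^{1/4}/2$ on $[T-1/\delta,T]$. On this interval $\ddt\log|z|\geq\delta^{1/2}/8$. Thus $|z(T)|\geq\delta\exp(\delta^{-1/2}/8)$, which contradicts $|z|^2\leq\delta$.
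\end{proof}

\begin{rem}
According to the recent preprint \cite{SLL26}, no algorithm decides whether a homogeneous polynomial vector field with rational coefficients is globally asymptotically stable. Fields of even degree never are, since $-x(-t)$ is a solution together with $x(t)$. Combined with that result, Proposition~\ref{prop:red} shows that no algorithm decides whether a polynomial vector field with rational coefficients is dH, even if it is known to be globally asymptotically stable.
\end{rem}

\section{Stabilizable systems and dH closed loops}\label{sec:stabi}

We turn to plants
\begin{align}\label{plant}
\dot x=f(x)+Bu
\end{align}
with $f$ locally Lipschitz, $f(0)=0$ and $B\in\R^{n\times k}$. We call \eqref{plant} \emph{dH stabilizable} if there is a continuous feedback $u=\alpha(x,\xi)$, $\dot\xi=\beta(x,\xi)$, with $\xi\in\R^\ell$ and $\ell\geq0$, such that the closed loop is dH and its origin is Lyapunov stable. Stability is automatic if $H$ has a strict minimum, as required in IDA-PBC. So the notion covers every IDA-PBC design with continuous feedback, a $C^1$ energy and locally bounded structure matrices.

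\begin{lem}\label{lem:plant}
Let \eqref{plant} be dH stabilizable, and let $\Pi$ be the orthogonal projector onto $\ker B^T$. Then for all small $x_0$ there are trajectories of \eqref{plant} with $x(0)=x_0$ such that, as $x_0\to0$,
\[
\sup_{t\geq0}\|x(t)\|\to0,\qquad\sup_{t\geq0}\|\Pi f(x(t))\|^2=o(\|x_0\|).
\]
\end{lem}
\begin{proof}
The closed-loop field $F$ need not be Lipschitz. But $\Pi f$ is, and $\|\Pi f(x)\|\leq\|F(x,\xi)\|\leq M\|\nabla H(x,\xi)\|$. Lemma~\ref{lem:slope}~(b) gives $\|\Pi f(x)\|^2\leq CH(x,\xi)$ near $0$. By Peano's theorem and stability, there is a closed-loop solution starting in $(x_0,0)$ which stays near $0$ for all $t\geq0$. Along it, $H\leq H(x_0,0)=o(\|x_0\|)$.
\end{proof}

\begin{prop}\label{prop:ida}
Consider on $\C^3\times\R^2\cong\R^8$ the single-input plant
\begin{align*}
\dot z_1&=iz_1-|z_1|^2z_1+z_2,&\dot q&=p,\\
\dot z_2&=iz_2-|z_2|^2z_2+z_3,&\dot p&=u,\\
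\dot z_3&=iz_3-|z_3|^2z_3+q^5.
\end{align*}
It is small-time locally controllable at $0$ and globally asymptotically stabilized by $u=-q-p$, but it is not dH stabilizable.
\end{prop}
\begin{proof}
Under $u=-q-p$ the pair $(q,p)$ decays exponentially, and stability of the cascade follows as for \eqref{cascade}.

Let $A$ be the $3\times3$ Jordan block with eigenvalue $i$. By \cite{Sus83}, an analytic single-input system is small-time locally controllable at an equilibrium if its Lie algebra has full rank there and all brackets containing the input field an even number of times vanish there. Here the drift is odd and the input field is constant. So these brackets are odd vector fields and vanish at $0$. The Lie algebra contains $\partial_p$ and $[\partial_p,f]=\partial_q$. Five brackets of $\partial_q$ with $f$ give a nonzero multiple of the constant field $e_3\in\C^3$. Further brackets with $f$ have the values $\pm A^je_3$ at $0$. A real polynomial $\chi$ with $\chi(A)e_3=0$ is divisible by $(s^2+1)^3$, so these vectors span $\C^3$ over $\R$. This proves controllability.

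Suppose that the plant is dH stabilizable, and apply Lemma~\ref{lem:plant} to $z(0)=\delta e_3$, $q(0)=p(0)=0$. Then $p$ and $\dot z$ are $o(\delta^{1/2})$ uniformly in time. On $[0,T]$ with $T\coloneqq\delta^{-1/4}$ it follows that $q=o(\delta^{1/4})$. As $A$ is invertible and $z$ remains small,
\begin{align}\label{zsmall}
\|z\|\leq C(\|\dot z\|+|q|^5)=o(\delta^{1/2})\quad\text{on }[0,T].
\end{align}
Hence $\dot z=Az+o(\delta^{5/4})$ on this interval. Since $\|e^{At}\|\leq CT^2$ there, variation of constants gives
\[
|z_1(T)|=\tfrac12\delta T^2+o(\delta^{5/4}T^3)=\tfrac12\delta^{1/2}+o(\delta^{1/2}),
\]
in contradiction to \eqref{zsmall}.
\end{proof}

The obstruction also occurs for mechanical plants. The following one is a simplified version of the benchmark from \cite{RRKCM97}. It is a pH system with the indefinite energy $\frac12(p_1^2+p_2^2)-\frac12q_1^2+\frac14(q_2-q_1)^4$.

\begin{prop}\label{prop:mech}
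The plant
\[
\dot q_1=p_1,\quad\dot q_2=p_2,\quad\dot p_1=q_1+(q_2-q_1)^3,\quad\dot p_2=-(q_2-q_1)^3+u
\]
is globally asymptotically stabilizable by continuous state feedback, but it is not dH stabilizable.
\end{prop}
\begin{proof}
By \cite{QL01}, a system $\dot x_j=x_{j+1}^{k_j}+f_j(x_1,\ldots,x_j)$, $x_{n+1}=u$, with odd $k_j$ and $C^1$ functions $f_j$ vanishing at $0$, is globally asymptotically stabilizable by continuous state feedback. Our plant has this form in the coordinates $(q_1,p_1,q_2-q_1,p_2-p_1)$.

If it were dH stabilizable, Lemma~\ref{lem:plant} would give bounded trajectories with $q_1(0)=\delta$, all other initial values zero, and $p_1,p_2=o(\delta^{1/2})$ uniformly in time. Then $|q_2-q_1|\leq\delta+o(\delta^{1/2})t$. The bounded function $a\coloneqq q_1+p_1$ solves $\dot a=a+(q_2-q_1)^3$. This leads to the contradiction
\[
\delta=a(0)=-\int_0^\infty e^{-t}(q_2(t)-q_1(t))^3\,{\rm d}t=o(\delta^{3/2}).\qedhere
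\]
\end{proof}

\section{Stable systems as geometric dH DAEs}\label{sec:geo}

In the geometric formulation, the graph of $\nabla H$ is replaced by a Lagrangian submanifold, see \cite{MS26}. We work with a global parametrization. A \emph{geometric dH DAE} is an equation
\begin{align}\label{dae}
\ddt E(\xi)=(J-R)Q(\xi),\qquad DE(\xi)^TQ(\xi)=\nabla H(\xi).
\end{align}
Here $J=-J^T$ and $R=R^T\geq0$ are constant, $H\geq0$ is smooth, and $(E,Q)\colon\R^m\to\R^m\times\R^m$ is a smooth embedding. We normalize $H(0)=0$ and $Q(0)=0$. By the second identity in \eqref{dae}, the image of $(E,Q)$ is Lagrangian. For linear $E$ and $Q$ we recover the dH DAEs of \cite{GH21} with $Q^TE\geq0$ and $\ker E\cap\ker Q=\{0\}$.

In this class no transient bound is needed. The proof uses the coordinates from the topological linearization in \cite{GSW99,KS25}.

\begin{prop}\label{prop:geo}
Let $f\in\Sc_n$ be smooth. Then there are a smooth map $\Lambda$ and a geometric dH DAE in the variables $\xi=(x,\mu,\lambda)\in\R^n\times\R^n\times\R^{n+1}$ with
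\[
J-R=\begin{bmatrix}0&I_n&0\\-I_n&0&0\\0&0&-I_{n+1}\end{bmatrix}
\]
whose $C^1$ solutions are exactly the functions $(x,f(x),\Lambda(x))$ with $\dot x=f(x)$. Its Hamiltonian is a positive definite function of $x$.
\end{prop}
\begin{proof}
By \eqref{W}, the solution through $x\neq0$ meets the hypersurface $\{W=1\}$ exactly once, and transversally. Let $\tau(x)\in\R$ be the time at which this happens. Let $\theta(x)$ be the image of the intersection point under an inverse stereographic projection into the unit sphere of $\R^{n+1}$. Both maps are smooth on $\R^n\setminus\{0\}$, $\tau(x)\to-\infty$ as $x\to0$, and
\[
\nabla\tau^Tf=-1,\qquad\ker D\theta=\R f,\qquad D\theta^T\theta=0.
\]

Let $\kappa(t)\coloneqq e^{-1/t}$ for $t>0$ and $\kappa(t)\coloneqq0$ otherwise. For $0<\varepsilon_j\leq2^{-j}$, the function $\psi(t)\coloneqq\sum_{j\geq1}\varepsilon_j\kappa(t+j)$ is smooth with $\psi>0$ and $\psi'>0$. Put
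\[
b\coloneqq\psi(\tau)\theta=\sum_j\varepsilon_jb_j,\qquad V\coloneqq\int_{-\infty}^\tau\psi'(t)^2\,{\rm d}t=\sum_{i,j}\varepsilon_i\varepsilon_jV_{ij},
\]
where $b_j\coloneqq\kappa(\tau+j)\theta$ and $V_{ij}\coloneqq\int_{-\infty}^\tau\kappa'(t+i)\kappa'(t+j)\,{\rm d}t$. The functions $b_j$ and $V_{ij}$ vanish near $0$, so they are smooth on $\R^n$. Choose $\varepsilon_j$ so small that
\[
\varepsilon_j\Big(\|b_j\|_{C^j}+\sum_{i\leq j}\|V_{ij}\|_{C^j}\Big)\leq2^{-j},
\]
with the norms taken on the ball of radius $j$. Then $b$ and $V$ are smooth on $\R^n$, and $V$ is positive definite.

For $x\neq0$ we have $Db=\psi'\theta\nabla\tau^T+\psi D\theta$, and hence
\[
G\coloneqq Db^TDb=\psi'(\tau)^2\,\nabla\tau\nabla\tau^T+\psi(\tau)^2\,D\theta^TD\theta .
\]
Thus $G(x)>0$ for $x\neq0$, and $Gf=-\psi'(\tau)^2\nabla\tau=-\nabla V$. By continuity, $Gf=-\nabla V$ on $\R^n$. Now define
\[
E(\xi)\coloneqq\begin{pmatrix}x\\0\\b(x)\end{pmatrix},\qquad Q(\xi)\coloneqq\begin{pmatrix}\nabla V(x)-Db(x)^T\lambda\\\mu\\\lambda\end{pmatrix},\qquad H(\xi)\coloneqq V(x).
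\]
Then $DE^TQ=\nabla H$. The map $(E,Q)$ is an embedding, since $x$, $\mu$ and $\lambda$ are among its components. The DAE reads
\[
\dot x=\mu,\qquad0=Db(x)^T\lambda-\nabla V(x),\qquad Db(x)\dot x=-\lambda.
\]
Eliminating $\mu$ and $\lambda$ leaves $G(x)(\dot x-f(x))=0$. For a $C^1$ solution, the continuous function $\dot x-f(x)$ therefore vanishes on $\{t\mid x(t)\neq0\}$. It also vanishes in the interior of $\{t\mid x(t)=0\}$, and hence everywhere. The converse is immediate, and the claim follows with $\Lambda\coloneqq-Db\,f$.
\end{proof}

\begin{rem}
Let $E_0\coloneqq DE(0)$ and $Q_0\coloneqq DQ(0)$. In the above construction the pencil $sE_0-(J-R)Q_0$ is singular. For the cascade \eqref{cascade} this is unavoidable. Suppose that a smooth immersion $\iota$ with $\iota(0)=0$ maps the solutions of \eqref{cascade} to solutions of some DAE \eqref{dae}. With $T\coloneqq D\iota(0)$ and the linear part $A$ of \eqref{cascade}, differentiation at $0$ gives
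\[
E_0TA=(J-R)Q_0T,\qquad E_0^TQ_0=\nabla^2H(0)\geq0.
\]
If the pencil were regular, it would be a regular dH pencil with a Jordan chain of length two at $i$. But the nonzero imaginary eigenvalues of such pencils are semi-simple \cite{MMW18}.
\end{rem}

\section{Conclusion}

For nonlinear systems, the dH form with a $C^1$ Hamiltonian and bounded structure matrices is a stronger property than asymptotic stability. For locally Lipschitz, globally asymptotically stable systems, Theorem~\ref{thm:main} shows that the difference is exactly the transient bound \eqref{bound}, once Lipschitz extensions by one state are admitted. We have not characterized the systems which are dH without this state. By Proposition~\ref{prop:rooms} they form a strictly smaller class. Propositions~\ref{prop:ida} and~\ref{prop:mech} show that the obstruction can persist under all continuous feedback laws. For smooth systems it disappears in the descriptor form of Proposition~\ref{prop:geo}, at the price of a singular linearized pencil.

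\end{document}
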